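# Two-Weight Inequalities for the Laplace Transform via Binning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *two-weight problem* for an operator asks for which pairs of weights it maps $L^p(v)$ into $L^q(u)$. For the Hardy operator the answer is classical. For the Laplace transform the question has been studied since the 1980s, but the known criteria either restrict a weight or leave a gap between necessity and sufficiency. We solve it for arbitrary weights and all $1<p<\infty$, $0<q<\infty$. The method is *binning*, which Andersson and Pagh used to save memory in differentially private counting. We merge adjacent rows of the kernel for as long as they remain similar, and show that the operator is diagonal on the resulting bins up to constant factors. The argument applies to every kernel that is totally positive of order two up to a constant. This class contains the heat kernel, all log-concave convolution kernels on the line and all Oinarov kernels. For the whole class we also characterize compactness and membership in the Schatten classes $S_s$ with $s\ge2$. For the Laplace transform and other totally positive kernels, the Schatten criterion extends to all $s>1$.

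## I. Introduction

A weighted norm inequality describes how an integral operator trades growth of its input against growth of its output. The model case is the Hardy operator $f\mapsto\int_0^xf$, for which the admissible pairs of weights are known for all exponents [21], [6], [16]. That theory has been extended to the Stieltjes transform [1], to moving averages [10], and to Volterra kernels satisfying Oinarov's condition [5], [23], [15].

The Laplace transform $\mathcal Lf(x)=\int_0^\infty e^{-xy}f(y)\,dy$ has been harder to treat. The problem is to decide for which weights $u,v$ there is a finite $C$ such that

$$\Big(\int_0^\infty|\mathcal Lf|^q\,u\,dx\Big)^{1/q}\le C\Big(\int_0^\infty|f|^p\,v\,dy\Big)^{1/p}\quad\text{for all }f.\tag{1}$$

Andersen and Heinig [2] gave sufficient conditions. Bloom [4] gave necessary conditions and showed that they are close to sufficient. Exact answers are available when one weight has a special form [28], [27], [13]. To the best of our knowledge, no explicit condition was known to be both necessary and sufficient for arbitrary $u$ and $v$.

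The usual approach compares $e^{-xy}$ with Hardy kernels on the two sides of the curve $xy=1$. This can lose too much, because exponential weights may place the important part of the kernel far from that curve.

### A. Our contributions

We work with the following class of kernels.

**Definition 1 (Monotone ratios).** Let $X,Y\subseteq\mathbb R$ be Borel sets and let $D\ge1$. A Borel kernel $K:X\times Y\to[0,\infty)$ has *monotone ratios with slack $D$* if

$$K(x,y')K(x',y)\le D\,K(x,y)K(x',y')\qquad\text{whenever }x\le x',\ y\le y'.\tag{2}$$

For $D=1$ this is total positivity of order two. The Laplace kernel satisfies it after the reflection $y\mapsto-y$.

Our main structural result, Theorem 2, replaces any operator with such a kernel by a diagonal operator indexed by intervals of rows, which we call *bins*. The bins do not depend on the target space. For the Laplace transform this gives the following answer. Here $p'=p/(p-1)$ and $0\cdot\infty=0$.

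**Theorem 1.** *Let $1<p<\infty$ and $0<q<\infty$, and let $u\ge0$ and $v>0$ be finite Borel functions on $(0,\infty)$. Put*

$$\Psi(x)=\int_0^\infty e^{-p'xy}v(y)^{1-p'}dy,\qquad X_0=\{x>0:\Psi(x)<\infty\}.$$

*Inequality (1) fails unless $u=0$ almost everywhere outside $X_0$. Assume that this condition holds, and for $a\in X_0$ define*

$$U(a)=\Big\{x\in X_0:\Psi(a)\Psi(x)\le4\,\Psi\big(\tfrac{a+x}2\big)^2\Big\},\qquad V(a)=\int_{U(a)}\Psi^{q/p'}u\,dx.$$

*The best constant $C\in[0,\infty]$ in (1) satisfies the following, with implied constants depending only on $p$ and $q$.*

- *If $p\le q$, then*
$$C\asymp\sup_{a\in X_0}V(a)^{1/q}\asymp\sup_{a,b>0}\,e^{ab}\Big(\int_a^\infty e^{-qbx}u(x)\,dx\Big)^{1/q}\Big(\int_0^be^{-p'ay}v(y)^{1-p'}dy\Big)^{1/p'}.$$
- *If $q<p$ and $1/r=1/q-1/p$, then*
$$C\asymp\Big(\int_{X_0}V^{r/p}\,\Psi^{q/p'}u\,dx\Big)^{1/r}.$$

No monotonicity, doubling or smoothness of the weights is assumed. Theorem 3 gives the corresponding result for every kernel in Definition 1 and every pair of $\sigma$-finite measures. Theorems 4 and 5 treat compactness and Schatten classes.

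### B. Sketch of technical ideas

Andersson and Pagh [3] approximate a matrix by merging adjacent entries that agree up to a factor $c$. When no further merge is possible, the entries must drop by a factor $c$ across every two bins. They use this geometric decay to bound the number of bins.

In our problem the size of an entry says little, since the weights rescale rows and columns arbitrarily. We therefore compare whole rows. Each row is normalized to a probability density, and the similarity of rows $x,x'$ is their Hellinger affinity $\rho(x,x')$. Condition (2) implies

$$\rho(a,c)\lesssim\rho(a,b)\rho(b,c)\qquad\text{for }a\le b\le c,$$

so losses of similarity multiply, as ratios of entries do in [3].

We then merge rows until no merge is possible. Within a bin the rows are similar, so a single test function nearly attains all of their norms. Across bins the similarity decays geometrically, so different bins are almost independent. Together these two facts make the operator diagonal.

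### C. Limitations

Our kernels have one real variable on each side, and our constants are not sharp. We do not treat $p=1$, which is elementary when $q\ge1$ but not when $q<1$.

Definition 1 does not cover the triangular matrices of [3] themselves, whose ratios are monotone in the opposite direction below the diagonal. Their continuous model is $(x-y)_+^{-1/2}$ on $(0,1)^2$. This kernel is bounded on $L^2$ although none of its rows lies in $L^2$, so our criterion is false for it.

### D. Related work

The merging rule comes from [3], where it is related to the histograms of Cohen and Strauss [7]. The logarithm of a positive totally positive matrix is an anti-Monge matrix, and low-rank approximations of those appear in [12].

Cutting an operator into blocks is a standard method for Hardy-type inequalities. Examples are the blocking technique of Grosse-Erdmann [9] and the block-diagonal decompositions of Stepanov and Ushakova [26]. Blocks adapted to a weight are also used for power series [19], [18]. For the Hardy kernel our bins are the usual blocks. What we add is a rule for choosing blocks that needs only (2).

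Weighted inequalities for general transforms, including $\mathcal L$, are studied in [8]. Boundedness of a positive operator can also be expressed through a Schur test [11]. That requires finding an auxiliary function, whereas our criteria are computed from the weights. We use a Schur-type argument in Lemma 5.

Our Schatten criterion is modelled on those of Luecking for Toeplitz operators [17] and Nowak for Hardy operators [22]. The determinant identity in Lemma 2 is the basic composition formula of total positivity [14].

## II. Introducing the problem

### A. Preliminaries

*1) Operators.* Fix a kernel $K$ as in Definition 1, $\sigma$-finite Borel measures $\omega$ on $X$ and $\sigma$ on $Y$, and exponents $1<p<\infty$, $0<q<\infty$. Define

$$Tf(x)=\int_YK(x,y)f(y)\,d\sigma(y),\qquad\|T\|=\sup\big\{\|Tf\|_{L^q(\omega)}:f\ge0,\ \|f\|_{L^p(\sigma)}\le1\big\}.$$

We set $1/r=1/q-1/p$ if $q<p$, and $r=\infty$ otherwise. Implied constants depend only on $D$ and the exponents.

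*2) Rows.* Let

$$N(x)=\|K(x,\cdot)\|_{L^{p'}(\sigma)},\qquad X_0=\{x:0<N(x)<\infty\}.$$

An *interval* of $X_0$ is the intersection of $X_0$ with a real interval. For $x,x'\in X_0$ define

$$P_x(y)=\Big(\frac{K(x,y)}{N(x)}\Big)^{p'},\qquad\varphi_x=\sqrt{P_x},\qquad\rho(x,x')=\int\varphi_x\varphi_{x'}\,d\sigma.$$

Thus $P_x$ is a probability density, $0\le\rho\le1$, and $\rho(x,x)=1$. Finally, let $d\mu=N^q\,d\omega$ on $X_0$.

*3) Singular values.* For a compact Hilbert space operator $A$ with singular values $\alpha_1(A)\ge\alpha_2(A)\ge\cdots$, put $\|A\|_{S_s}^s=\sum_j\alpha_j(A)^s$. We use the following standard facts only in Theorem 5.

**Fact 1** ([25], and [20] for (d)).

- (a) If $s\ge1$ and $(e_i),(g_i)$ are orthonormal systems, then $\sum_i|\langle Ae_i,g_i\rangle|^s\le\|A\|_{S_s}^s$. Also $\|AB\|_{S_s}\le\|A\|_{S_s}\|B\|$ for bounded $B$.
- (b) For compact $A,B$ we have $\alpha_j(A+B)\le\|A\|+\alpha_j(B)$.
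- (c) If $B$ has rank at most $m$, then $\sum_{j>m}\alpha_j(A)^2\le\|A-B\|_{S_2}^2$.
- (d) If $A_i$ are positive operators with summable traces and $0<\theta\le1$, then $\operatorname{tr}(\sum_iA_i)^\theta\le\sum_i\operatorname{tr}A_i^\theta$.

### B. Only rows of finite norm matter

Rows with $N(x)=0$ contribute nothing to $Tf$. Monotone ratios also let us dispose of rows of infinite norm.

**Lemma 1.** *If $\omega\{N=\infty\}>0$, then $\|T\|=\infty$.*

*Proof.* Every row with $N(x)=\infty$ is positive on a set of positive $\sigma$-measure. By Tonelli's theorem there is $b\in Y$ such that

$$E=\{x:N(x)=\infty,\ K(x,b)>0\}$$

has positive measure. For almost every $a\in E$, both $E\cap[a,\infty)$ and $E\cap(-\infty,a]$ have positive measure. Fix such an $a$. By (2),

$$K(x,y)\ge\frac{K(x,b)K(a,y)}{D\,K(a,b)}\qquad\text{if }x\ge a,\ y\ge b,\ \text{ or if }x\le a,\ y\le b.\tag{3}$$

Row $a$ has infinite $L^{p'}$ norm on $[b,\infty)$ or on $(-\infty,b]$. By the converse of Hölder's inequality, some nonnegative $f\in L^p(\sigma)$ supported on that side has $Tf(a)=\infty$. By (3), $Tf=\infty$ on the corresponding half of $E$. ∎

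**From now on we assume $\omega\{N=\infty\}=0$**, and regard $Tf$ as a function on $X_0$.

## III. Diagonalization by binning

### A. Losses of similarity multiply

Put $\Gamma=1$ if $D=1$, and $\Gamma=2D^{p'/2}$ otherwise.

**Lemma 2.** *For $a\le b\le c$ in $X_0$ we have $\rho(a,c)\le\Gamma\rho(a,b)\rho(b,c)$.*

*Proof.* The kernel $\varphi_x(y)$ satisfies (2) with slack $D^{p'/2}$. Since $\rho(b,b)=1$,

$$\rho(a,c)=\iint\varphi_a(y)\varphi_c(y)\varphi_b(y')^2\,d\sigma(y)\,d\sigma(y').$$

On the region $y\le y'$ use $\varphi_b(y')\varphi_c(y)\le D^{p'/2}\varphi_b(y)\varphi_c(y')$. On the region $y>y'$ use $\varphi_a(y)\varphi_b(y')\le D^{p'/2}\varphi_a(y')\varphi_b(y)$. Each region then contributes at most $D^{p'/2}\rho(a,b)\rho(b,c)$.

For $D=1$ we use the Cauchy–Binet identity instead:

$$\rho(a,b)\rho(b,c)-\rho(a,c)\rho(b,b)=\iint_{y<y'}\begin{vmatrix}\varphi_a(y)&\varphi_a(y')\\\varphi_b(y)&\varphi_b(y')\end{vmatrix}\begin{vmatrix}\varphi_b(y)&\varphi_b(y')\\\varphi_c(y)&\varphi_c(y')\end{vmatrix}\,d\sigma(y)\,d\sigma(y').$$

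Both determinants are nonnegative. ∎

### B. Merging rows into bins

**Definition 2 (Binnings).** Let $0<c<1$. An interval of $X_0$ is *$c$-tight* if $\rho(x,x')\ge c$ for all $x,x'$ in it. A *$c$-binning* of an interval $Z$ of $X_0$ is a partition of $Z$ into nonempty $c$-tight intervals, called *bins*, in which no merge is possible. That is, the smallest interval containing two distinct bins is never $c$-tight.

**Lemma 3.** *Every interval $Z$ has a $c$-binning. Given any $2j$ distinct bins of it, where $j\ge1$, the smallest interval containing them has points $z<z'$ with $\rho(z,z')\le\Gamma^{2j-2}c^j$.*

*Proof.* Order the partitions of $Z$ into $c$-tight intervals by coarsening. The partition into singletons is one of them. A chain has an upper bound, obtained by identifying two points when some member of the chain does. Indeed, each resulting class is a nested union of $c$-tight intervals.

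By Zorn's lemma there is a maximal partition. The smallest interval containing two of its parts is a union of parts, so by maximality it is not $c$-tight.

For the second claim, sort the $2j$ bins and group them into consecutive pairs. The interval spanned by the $i$th pair contains points $z_i<z_i'$ with $\rho(z_i,z_i')<c$. Apply Lemma 2 at the $2j-2$ interior points of

$$z_1<z_1'<\dots<z_j<z_j',$$

and bound each factor $\rho(z_i',z_{i+1})$ by $1$. ∎

For a finite matrix with $D=1$, one pass produces a binning: open a new bin whenever the affinity with the first row of the current bin falls below $c$.

Set

$$\kappa=\frac1{2\Gamma^2},$$

so that $\kappa=1/2$ when $D=1$. Fix a $\kappa$-binning $\mathcal B$ of $X_0$. It is chosen using only $K$, $\sigma$ and $p$. For bins $I,J$, let $m(I,J)\in\{0,1,\dots,\infty\}$ be the number of bins strictly between them.

**Lemma 4.** *The binning $\mathcal B$ is countable. For $x\in I$ and $x'\in J$,*

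$$\rho(x,x')\le2^{-\lfloor m(I,J)/2\rfloor},\tag{4}$$

*where the right side is $0$ if $m(I,J)=\infty$. Consequently, for any choice of points $x_J\in J$, any bin $I$ and any $0<\theta\le1$,*

$$\sum_{J\in\mathcal B}\rho(x_I,x_J)^\theta\le\frac9\theta.\tag{5}$$

*Proof.* Suppose $x<x'$ and at least $2j\ge2$ bins lie strictly between $I$ and $J$. Lemma 3 gives $x<z<z'<x'$ with $\rho(z,z')\le\Gamma^{2j-2}\kappa^j$. Two more applications of Lemma 2 yield $\rho(x,x')\le(\Gamma^2\kappa)^j=2^{-j}$. This proves (4).

Since $L^2(\sigma)$ is separable, it is covered by countably many sets of diameter less than $1$. If $\varphi_x$ and $\varphi_{x'}$ lie in the same set, then $2-2\rho(x,x')<1$. By (4), at most one bin separates their bins. Each set therefore contains rows from at most three bins, and $\mathcal B$ is countable.

For each finite $m$, at most two bins $J\ne I$ have $m(I,J)=m$. Hence the sum in (5) is at most

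$$1+2\sum_{m\ge0}2^{-\theta\lfloor m/2\rfloor}=1+\frac4{1-2^{-\theta}}\le\frac9\theta,$$

where we used $1-2^{-\theta}\ge\theta/2$. ∎

### C. Binned operators are (almost) diagonal

We first turn (5) into a Bessel-type inequality. We allow a general exponent $t$, since both $t=p$ and $t=p'$ will be needed.

**Lemma 5.** *Let $1<t<\infty$ and choose $x_I\in I$ for each bin. For every $f\in L^t(\sigma)$,*

$$\Big(\sum_{I\in\mathcal B}\Big(\int P_{x_I}^{1/t'}|f|\,d\sigma\Big)^t\Big)^{1/t}\le9t'\,\|f\|_{L^t(\sigma)}.$$

*Proof.* It suffices to consider a finite set of bins. Write $P_I=P_{x_I}$ and $\beta=t'/t=t'-1$. Define

$$w_I=\frac{P_I^{1/(2\beta)}}{\sum_JP_J^{1/(2\beta)}}\quad\text{on }\{P_I>0\},$$

and $w_I=0$ elsewhere. Then $\sum_Iw_I\le1$. By Hölder's inequality,

$$\int P_I^{1/t'}|f|\,d\sigma\le H_I^{1/t'}\Big(\int w_I|f|^t\,d\sigma\Big)^{1/t},\tag{6}$$

where

$$H_I=\int_{\{P_I>0\}}P_Iw_I^{-\beta}\,d\sigma=\int\Big(\sum_J(P_IP_J)^{1/(2\beta)}\Big)^\beta d\sigma.$$

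If $\beta\le1$, subadditivity of $z\mapsto z^\beta$ and (5) give $H_I\le\sum_J\rho(x_I,x_J)\le9$.

If $\beta>1$, Minkowski's inequality in $L^\beta$ and (5) give

$$H_I^{1/\beta}\le\sum_J\rho(x_I,x_J)^{1/\beta}\le9\beta,$$

so $H_I^{1/t'}\le(9\beta)^{1/t}$.

In both cases $H_I^{1/t'}\le9t'$. Raise (6) to the power $t$ and sum over $I$. ∎

We can now describe, from above and below, the possible sizes of $Tf$.

**Theorem 2.** *For a nonnegative sequence $\mathbf c=(c_I)_{I\in\mathcal B}$, let $\widehat T\mathbf c=N\sum_Ic_I\mathbf 1_I$.*

- *(a) For every $f\in L^p(\sigma)$ there is $\mathbf c$ with $\|\mathbf c\|_{\ell^p}\le9p'\|f\|_p$ and $|Tf|\le\widehat T\mathbf c$ on $X_0$.*
- *(b) For every nonnegative $\mathbf c\in\ell^p$ there is $f\ge0$ with $\|f\|_p=\|\mathbf c\|_{\ell^p}$ and $Tf\ge\kappa^2\,\widehat T\mathbf c$ on $X_0$.*

*Proof.* Recall that $K(x,\cdot)=N(x)P_x^{1/p'}$.

For (a), take $c_I=\sup_{x\in I}|Tf(x)|/N(x)$. Apply Lemma 5 with $t=p$ and take the supremum over the points $x_I$.

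For (b), choose $a_I\in I$ and let

$$f=\Big(\sum_Ic_I^pP_{a_I}\Big)^{1/p}.$$

Then $\|f\|_p=\|\mathbf c\|_{\ell^p}$. For $x,a\in X_0$, the Cauchy–Schwarz and Hölder inequalities give

$$\rho(x,a)^2\le\int P_x^{1/p'}P_a^{1/p}\,d\sigma\cdot\int P_x^{1/p}P_a^{1/p'}\,d\sigma\le\int P_x^{1/p'}P_a^{1/p}\,d\sigma.$$

Therefore

$$T\big(P_a^{1/p}\big)(x)\ge\kappa^2N(x)\qquad\text{when }x\text{ and }a\text{ lie in the same bin.}\tag{7}$$

Since $f\ge c_IP_{a_I}^{1/p}$, part (b) follows. ∎

Both bounds are pointwise. Thus $T$ and $\widehat T$ have comparable norms as maps into any quasi-normed function lattice on $X_0$, such as a Lorentz or Orlicz space.

### D. From bins to explicit criteria

For $a\in X_0$ define

$$U(a)=\{x\in X_0:\rho(a,x)\ge\kappa\},\qquad V(a)=\mu(U(a)).$$

These quantities do not involve the choice of $\mathcal B$. The function $V$ is Borel by Tonelli's theorem.

**Lemma 6.** *We have $\sup_aV(a)\asymp\sup_I\mu(I)$. For $\theta>1$ we have $\int V^{\theta-1}d\mu\asymp\sum_I\mu(I)^\theta$.*

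*Proof.* Write $J\sim I$ if $2^{-\lfloor m(I,J)/2\rfloor}\ge\kappa$. This relation is reflexive and symmetric. Each bin is related to at most $L$ bins, where $L$ depends only on $\kappa$. For $a\in I$, tightness and (4) give

$$\mu(I)\le V(a)\le\sum_{J\sim I}\mu(J).$$

This proves the first claim. It also gives

$$\sum_I\mu(I)^\theta\le\int V^{\theta-1}d\mu\le\sum_I\Big(\sum_{J\sim I}\mu(J)\Big)^\theta\le L^\theta\sum_I\mu(I)^\theta.\qquad∎$$

**Theorem 3.** *Let $M=\big\|(\mu(I)^{1/q})_{I\in\mathcal B}\big\|_{\ell^r}$. Then*

$$\kappa^2M\le\|T\|\le9p'M.$$

*In particular,*

$$\|T\|\asymp\sup_{a\in X_0}V(a)^{1/q}\quad\text{if }p\le q,\qquad\|T\|\asymp\Big(\int V^{r/p}\,d\mu\Big)^{1/r}\quad\text{if }q<p.$$

*Proof.* We have $\|\widehat T\mathbf c\|_{L^q(\omega)}^q=\sum_Ic_I^q\mu(I)$. The supremum of this sum over $\|\mathbf c\|_{\ell^p}\le1$ equals $M^q$. For $p\le q$ this follows from $\|\mathbf c\|_{\ell^q}\le\|\mathbf c\|_{\ell^p}$ and testing on single bins. For $q<p$ it is the duality of $\ell^{p/q}$ and $\ell^{r/q}$.

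Theorem 2 now gives the first statement. The second follows from Lemma 6, using $r/q-1=r/p$. ∎

For $p\le q$, estimate (7) shows that it is enough to test $T$ on the one-parameter family $P_a^{1/p}$. The criterion can also be put in the form of Muckenhoupt's condition.

**Corollary 1.** *If $p\le q$, then $\|T\|\asymp A$, where*

$$A=\sup_{(a,b):\,K(a,b)>0}\frac{\|K(\cdot,b)\mathbf 1_{[a,\infty)}\|_{L^q(\omega)}\;\|K(a,\cdot)\mathbf 1_{[b,\infty)}\|_{L^{p'}(\sigma)}}{K(a,b)}.$$

*Proof.* Inequality (3) holds whenever $K(a,b)>0$. It bounds $K$ from below by a rank-one kernel on the quadrant $x\ge a$, $y\ge b$. Hence $A\le D\|T\|$.

For the converse, fix a bin $I$ and a point $a\in I$, and put $\eta=\kappa^2/4$. We also write $P_x$ for the probability measure with density $P_x$.

The points $b$ with $P_a(y>b)>\eta$ have $P_a$-measure at most $1-\eta$. Those with $P_a(y\ge b)<\eta/2$ have measure at most $\eta/2$. We can therefore choose $b$ such that

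$$K(a,b)>0,\qquad P_a(y>b)\le\eta,\qquad P_a(y\ge b)\ge\eta/2.$$

Let $x\in I$ with $x\ge a$. Splitting the affinity at $b$ and applying Cauchy–Schwarz gives

$$\kappa\le\rho(a,x)\le\sqrt{P_x(y\le b)}+\sqrt\eta,$$

so $P_x(y\le b)\ge\eta$. For $y\le b$, condition (2) gives the inequality of densities

$$P_a(b)P_x(y)\le D^{p'}P_a(y)P_x(b).$$

Integrating over $y\le b$ yields $\eta P_a(b)\le D^{p'}P_x(b)$, that is,

$$\frac{K(x,b)}{K(a,b)}\ge\frac{\eta^{1/p'}}D\cdot\frac{N(x)}{N(a)}.$$

We also have $\|K(a,\cdot)\mathbf 1_{[b,\infty)}\|_{p'}\ge(\eta/2)^{1/p'}N(a)$. Thus

$$A\ge D^{-1}(\eta^2/2)^{1/p'}\mu\big(I\cap[a,\infty)\big)^{1/q}.$$

Take the supremum over $a\in I$ and over $I$, and apply Theorem 3. ∎

### E. Compactness and singular values

Since the binning does not depend on $\omega$, Theorem 3 applies with the same bins to every restriction of $\omega$. Both proofs below use this.

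**Theorem 4.** *Suppose $T$ is bounded. If $q<p$, then $T$ is compact. If $p\le q$, then $T$ is compact if and only if, for every $\varepsilon>0$, only finitely many bins have $\mu(I)>\varepsilon$.*

*Proof.* Let $E$ be a finite union of bins, so that $\mu(E)<\infty$. If $f_n\to0$ weakly in $L^p(\sigma)$, then $Tf_n\to0$ pointwise on $X_0$, and $|Tf_n|\le N\sup_n\|f_n\|_p$. Dominated convergence gives $\|\mathbf 1_ETf_n\|_q\to0$. As $L^p(\sigma)$ is reflexive, $\mathbf 1_ET$ is compact.

If $q<p$, or if the stated condition holds, Theorem 3 makes $\|\mathbf 1_{X_0\setminus E}T\|$ arbitrarily small for suitable $E$. Hence $T$ is compact.

Conversely, let $p\le q$ and suppose that infinitely many bins have $\mu(I)>\varepsilon$. Choose $a_I\in I$. By Lemma 5 with $t=p'$, the unit vectors $P_{a_I}^{1/p}$ tend weakly to zero along these bins. By (7), their images have norm at least $\kappa^2\varepsilon^{1/q}$. So $T$ is not compact. ∎

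**Theorem 5.** *Let $p=q=2$. Suppose that $2\le s<\infty$, or that $D=1$ and $1<s<\infty$. Then $T\in S_s$ if and only if $\sum_I\mu(I)^{s/2}<\infty$, and*

$$\|T\|_{S_s}^s\asymp\sum_{I\in\mathcal B}\mu(I)^{s/2}.$$

*Proof.* Here $K(x,\cdot)=N(x)\varphi_x$, so $\|\mathbf 1_IT\|_{S_2}^2=\mu(I)$. This settles $s=2$.

*Lower bound.* Let $T\in S_s$ and choose $a_I\in I$. By Lemma 5 with $t=2$ and duality, the map $R:\ell^2(\mathcal B)\to L^2(\sigma)$ given by $R\delta_I=\varphi_{a_I}$ has norm at most $18$. For the bins with $\mu(I)>0$, the functions $g_I=\mu(I)^{-1/2}N\mathbf 1_I$ are orthonormal, and

$$\langle TR\delta_I,g_I\rangle=\mu(I)^{-1/2}\int_I\rho(x,a_I)\,d\mu(x)\ge\kappa\,\mu(I)^{1/2}.$$

Fact 1(a) gives $\kappa^s\sum_I\mu(I)^{s/2}\le18^s\|T\|_{S_s}^s$.

For the upper bounds put $\theta=s/2$ and assume $\sum_I\mu(I)^\theta<\infty$. Then $T$ is compact by Theorems 3 and 4.

*Upper bound for $s>2$.* Given $\lambda>0$, let $E$ be the union of the bins with $\mu(I)\le\lambda$. Write

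$$T^*T=T^*\mathbf 1_ET+T^*\mathbf 1_{X_0\setminus E}T.$$

By Theorem 3 the first term has norm at most $C_0\lambda$, where $C_0=18^2$. The second has trace $\sum_{\mu(I)>\lambda}\mu(I)$. Fact 1(b) gives

$$\sum_j\big(\alpha_j(T)^2-C_0\lambda\big)_+\le\sum_{\mu(I)>\lambda}\mu(I).$$

Multiplying by $\lambda^{\theta-2}$ and integrating over $\lambda>0$ yields

$$\sum_j\alpha_j(T)^{s}\le\theta\,C_0^{\theta-1}\sum_I\mu(I)^\theta.$$

*Upper bound for $D=1$ and $1<s<2$.* We bin a second time, more finely. Fix $I\in\mathcal B$ and an integer $n\ge1$, and take an $e^{-1/n}$-binning of $I$. It has fewer than $2n$ bins. Otherwise Lemma 3 would give two points of $I$ with affinity at most $e^{-1}<1/2$.

In each small bin, replace $\varphi_x$ by $\varphi_a$ for one fixed point $a$ of that bin. This changes $\mathbf 1_IT$ into an operator of rank at most $2n$. Since

$$\|\varphi_x-\varphi_a\|_2^2=2-2\rho(x,a)\le\frac2n,$$

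the squared $S_2$ error is at most $2\mu(I)/n$. By Fact 1(c), $n\,\alpha_{3n}(\mathbf 1_IT)^2\le2\mu(I)/n$. Together with $\alpha_1(\mathbf 1_IT)^2\le\mu(I)$, this shows

$$\alpha_j(\mathbf 1_IT)\le\frac{8\sqrt{\mu(I)}}j\qquad\text{for all }j\ge1.$$

Finally, apply Fact 1(d) to $T^*T=\sum_IT^*\mathbf 1_IT$:

$$\|T\|_{S_s}^s\le\sum_I\|\mathbf 1_IT\|_{S_s}^s\le8^s\Big(\sum_jj^{-s}\Big)\sum_I\mu(I)^{s/2}.\qquad∎$$

The restriction $s>1$ is necessary. For the Volterra operator on $L^2(0,1)$ the series $\sum_I\mu(I)^{1/2}$ converges geometrically, while the singular values are of order $1/j$.

### F. Applications to the Laplace transform and other kernels

*Proof of Theorem 1.* Let $w=v^{1-p'}$. The substitution $f=gw$ turns (1) into the boundedness of $T$ with $d\sigma=w\,dy$, $d\omega=u\,dx$ and $K(x,y)=e^{-xy}$. After the reflection $y\mapsto-y$ the kernel is $e^{xy}$, which satisfies (2) with $D=1$. Hence $\kappa=1/2$, and

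$$N(x)=\Psi(x)^{1/p'},\qquad\rho(a,x)=\frac{\Psi\big(\frac{a+x}2\big)}{\sqrt{\Psi(a)\Psi(x)}}.$$

So $U$ and $V$ agree with their definitions in Theorem 1. The statements now follow from Lemma 1, Theorem 3 and Corollary 1. In the corollary, the reflection turns the tail of row $a$ into the interval $(0,b]$. ∎

Theorems 4 and 5 then characterize compactness of the weighted Laplace transform and its membership in $S_s$ for every $s>1$. The next lemma lists other kernels to which the results apply.

**Lemma 7.** *The following kernels have monotone ratios.*

- *(a) With $D=1$: the kernel $x^y$ for $x>0$; the kernel $(x+y)^{-\lambda}$ for $x,y,\lambda>0$; every kernel $h(x-y)$ with $h\ge0$ log-concave; and the indicator of $\{g_1(x)\le y\le g_2(x)\}$ for nondecreasing $g_1,g_2$.*
- *(b) With $D=2\Lambda^3$: every Oinarov kernel. This means that $K(x,y)=0$ for $y>x$ and that, for some $\Lambda\ge1$,*
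$$\Lambda^{-1}K(x,y)\le K(x,z)+K(z,y)\le\Lambda K(x,y)\qquad\text{for }y\le z\le x.$$
- *(c) With $D=D_1+D_2$: every finite-valued composition $\int K_1(x,z)K_2(z,y)\,d\nu(z)$ of kernels with slacks $D_1,D_2$, where $\nu$ is $\sigma$-finite.*

*Proof.* Let $x\le x'$ and $y\le y'$.

(a) For the first two kernels, $\partial_x\partial_y\log K\ge0$. For the third, the points $x-y$ and $x'-y'$ lie between $x-y'$ and $x'-y$ and have the same sum, so log-concavity applies. For the fourth, if the left side of (2) is nonzero, then

$$g_1(x)\le g_1(x')\le y\le y'\le g_2(x)\le g_2(x'),$$

and both sides equal $1$.

(b) The left side of (2) vanishes unless $y'\le x$. In that case

$$K(x,y')K(x',y)\le\Lambda K(x,y')K(x',x)+\Lambda K(x,y')K(x,y).$$

In the first term use $K(x,y')\le\Lambda K(x,y)$ and $K(x',x)\le\Lambda K(x',y')$. In the second use $K(x,y')\le\Lambda K(x',y')$.

(c) The left side of (2) is the double integral of $K_1(x,z)K_2(z,y')K_1(x',z')K_2(z',y)$. Apply (2) for $K_1$ where $z\ge z'$, and for $K_2$ where $z<z'$. The two regions contribute at most $D_1$ and $D_2$ times $K(x,y)K(x',y')$, respectively. ∎

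Part (a) includes power series on the positive axis, the Stieltjes transform, the heat semigroup on the line, Riemann–Liouville integrals of order at least one, and moving averages. The constants are the same for all of these kernels.

## IV. A worked example

We illustrate the criterion with weights for which the usual Hardy kernels give no information. Let $p=q=2$ and $\gamma\in\mathbb R$, and take

$$v(y)=\frac{\sqrt{\pi y}}{\cosh(2\sqrt y)},\qquad u(x)=x^\gamma e^{-1/(2x)}\mathbf 1_{(0,1)}(x).$$

In this section implied constants may depend on $\gamma$.

### A. What comparison with Hardy kernels gives

The minorant $e^{-1}\mathbf 1\{xy\le1\}$ defines a bounded operator for every $\gamma$. Indeed, its Muckenhoupt product $\int_0^au\cdot\int_0^{1/a}v^{-1}$ is bounded: as $a\to0$, the first factor is $O(e^{-1/(3a)})$ and the second is $O(e^{2/\sqrt a})$.

The majorants $C_m(1+xy)^{-m}$ define unbounded operators for every $\gamma$ and every $m>0$. Their rows all have infinite norm, so Lemma 1 applies.

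### B. What binning gives

The substitution $y=z^2$ gives a Gaussian integral, and $\Psi(x)=(2x)^{-1/2}e^{1/(2x)}$. Therefore

$$\rho(a,x)=\Big(\frac{2\sqrt{ax}}{a+x}\Big)^{1/2}\exp\Big(-\frac{(a-x)^2}{4ax(a+x)}\Big),\qquad d\mu=2^{-1/2}x^{\gamma-1/2}\,dx\ \text{ on }(0,1).$$

If $\rho(a,x)\ge1/2$, the first factor forces $x\asymp a$. For $a\le1$, the second factor then shows that $U(a)$ extends a distance of order $a^{3/2}$ on either side of $a$. Hence $V(a)\asymp a^{\gamma+1}$ for $a\le1$, and $V$ is bounded for $a>1$.

In the variable $x^{-1/2}$, the bins near zero have bounded length, and any two adjacent bins have total length bounded below. Thus $\sum_I\mu(I)^{s/2}\asymp\sum_{k\ge1}k^{-(\gamma+1)s}$. By Theorems 3–5, the map $\mathcal L:L^2(v)\to L^2(u)$ is

- bounded exactly when $\gamma\ge-1$;
- compact exactly when $\gamma>-1$;
- in $S_s$, for $s>1$, exactly when $(\gamma+1)s>1$.

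## V. Conclusion and discussion

Merging similar rows reduces any operator with monotone ratios to a diagonal one, up to constants that do not depend on the weights. This solves the two-weight problem for the Laplace transform for $1<p<\infty$ and $0<q<\infty$. It also places the Hardy, Stieltjes, Oinarov and heat kernels under a single criterion.

Several questions remain. We do not know the best constants in Theorem 3, nor the correct Schatten criterion for the Laplace transform when $s\le1$. The main open direction is the Laplace transform in several variables. There the rows have no linear order, and Sawyer's characterization for the two-dimensional Hardy operator already requires three conditions [24], so a single condition on bins is unlikely to suffice.
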